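# Breakdown Point and Maximum Bias of the Quantile Slope Estimator in a Hybrid Model of Functional and Varying Coefficient Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many responses must be corrupted to move the slope estimator of Ding, Zhang and Zhang (2018) by a given amount. For a Gaussian functional predictor, with mutually independent covariates and errors, we find the limiting fraction for every bias level, quantile level and polynomial degree. For the median, piecewise constant fits and normal scalar covariates, the answer is explicit. The breakdown point of the slope is about 0.229 with a varying baseline alone and about 0.185 with any fixed positive number of varying coefficients, against 0.239 when these functions are known. If the errors are also normal, estimating these functions leaves the maximum bias unchanged up to a critical contamination level and strictly increases it beyond that level. In the Gaussian independent setting the breakdown point has exact order $r^{-2}$ in the polynomial degree $r$. The upper bound needs only a conditional density for the index variable. At the median it is below 1% for the degrees required by the existing rate theory.

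**Key words and phrases:** *Breakdown point, functional data analysis, maximum bias, regression quantile, varying coefficient.*

**AMS Subject Classifications:** *Primary* **62G35**, *Secondary* **62G08**, **62G20**.

**Short title:** *Breakdown in a Hybrid Functional Regression Model*

## 1 Introduction

Regression data often contain a curve together with several scalar measurements. Functional linear regression handles the curve (Hall and Horowitz, 2007; Kato, 2012), and the partial functional linear model adds scalar covariates with constant coefficients (Shin, 2009). The hybrid model

$$Y=\alpha_0(U)+\boldsymbol X^T\boldsymbol\alpha(U)+\int_I\beta(t)Z(t)\,dt+\varepsilon \tag{1}$$

lets these coefficients depend on an index $U$. Ding et al. (2018) fitted (1) by quantile regression, using principal components for $\beta$ and piecewise polynomials for $\alpha_0$ and $\boldsymbol\alpha$. They showed that the slope estimator attains the minimax rate of functional linear regression. One of their reasons for using the quantile loss was the sensitivity of least squares to outliers. This raises a question: *how many bad responses can the slope estimator withstand, and what is lost by having to estimate the varying coefficients?*

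Breakdown under response contamination is well understood for the whole coefficient vector of a linear model. He et al. (1990), Ellis and Morgenthaler (1992) and Mizera and Müller (1999) characterized it for $L_1$ regression and related estimators. For Gaussian designs, Dwork et al. (2007) obtained the threshold 0.239, and Karmalkar and Price (2019) extended it to sparse regression with error bounds. Giloni and Simonoff (2005) studied local polynomial $L_1$ fits. Benyamini et al. (2012) and Nakatsukasa and Townsend (2021) studied $L_1$ recovery of a single polynomial of degree $r$, which tolerates a corrupted fraction of order $r^{-2}$. Maximum bias curves in parametric regression were studied by Martin et al. (1989), and a finite-threshold version of breakdown by Ke and Avella Medina (2026).

These results do not answer our question. Adding a constant to all responses in one cell of the partition shifts the fitted baseline in that cell, so the whole coefficient vector has limiting breakdown point zero. Yet this corruption leaves the slope unchanged. We must therefore study one part of the estimator in a regime where the other part may already have broken down.

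This paper makes three contributions. First, for a Gaussian curve and mutually independent covariates and errors, we determine the limiting fraction of outliers needed to produce any given slope error. Second, we solve the resulting variational problem for the median with piecewise constant fits and normal scalar covariates and errors. The solution has a phase transition. For small bias, it is optimal to corrupt all cells alike. For large bias, it is better to destroy the fit over part of the range of $U$, so that the clean observations there no longer constrain the slope. Third, we determine the order of the breakdown point in the polynomial degree, with an upper bound that requires neither normality nor independence.

Section 2 describes the estimator and the contamination scheme. Section 3 states the theorems, Section 4 evaluates the constants, and Section 5 concludes. All proofs are in the Appendix.

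## 2 Model and Estimation

### 2.1 Model

Let $(Y_i,\boldsymbol X_i,U_i,Z_i)$, $i=1,\dots,n$, be independent copies from (1), where $\boldsymbol X\in\mathbb R^p$, $U\in[0,1]$ and $Z,\beta\in L^2(I)$. We allow $p=0$, in which case only the baseline $\alpha_0$ is present. Fix $\tau\in(0,1)$ and put $\rho(y)=y\{\tau-I(y<0)\}$ and $\tau_*=\min(\tau,1-\tau)$.

### 2.2 Estimation

Let $\hat\phi_1,\hat\phi_2,\dots$ be the ordered eigenfunctions of $n^{-1}\sum_iZ_i(s)Z_i(t)$, and let $\hat\xi_{ik}=\langle Z_i,\hat\phi_k\rangle$. Divide $[0,1]$ into $N$ equal cells. Let $c(i)$ be the cell containing $U_i$, and let $T_i\in[0,1]$ be the relative position of $U_i$ in that cell. For a degree $r\ge0$, put

$$R_i=(1,\boldsymbol X_i^T)^T\otimes(1,T_i,\dots,T_i^r)^T.$$

The estimator of Ding et al. (2018) is $\hat\beta=\sum_{k\le m}\hat a_k\hat\phi_k$, where the $\hat a_k$ and the cell coefficients $\hat\gamma_1,\dots,\hat\gamma_N$ minimize

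$$\sum_{i=1}^n\rho\Big(Y_i-R_i^T\gamma_{c(i)}-\sum_{k=1}^m a_k\hat\xi_{ik}\Big). \tag{2}$$

Their subsequent local linear step does not change $\hat\beta$. For comparison, the *oracle estimator* knows $\alpha_0$ and $\boldsymbol\alpha$, and fits $Y_i-\alpha_0(U_i)-\boldsymbol X_i^T\boldsymbol\alpha(U_i)$ on the scores alone.

### 2.3 Bias and breakdown

We measure slope errors by $\|f\|_n^2=n^{-1}\sum_i\langle f,Z_i\rangle^2$. For $0<b<\infty$, let $k_n(b)$ be the smallest number of responses that must be replaced so that some minimizer of (2) satisfies $\|\hat\beta-\beta\|_n\ge b$. The replacements may depend on the whole sample, and the covariates are unchanged.

Put $k_n(\infty)=\lim_{b\to\infty}k_n(b)$. Then $k_n(\infty)/n$ is the breakdown point of the slope, and $b\mapsto k_n(b)/n$ is the inverse of its maximum bias curve.

## 3 Asymptotic Properties

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Let $G$ and $G'$ be standard normal and $T$ uniform on $[0,1]$, with $G,G',T,\boldsymbol X,\varepsilon$ independent. Define $R$ from $(\boldsymbol X,T)$ as above. For $\sigma\in\{-1,0,1\}$, put

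$$\ell(\sigma,y)=\rho(\sigma)-\rho(\sigma-y).$$

For $0<b\le\infty$, with $1/\infty=0$, define

$$\Psi_b(\gamma,\lambda)=\sup_{\mu}\mathrm E\,\ell\{\operatorname{sgn}(R^T\gamma+G+\varepsilon/b),\,R^T\mu+\lambda G\},\qquad e(b)=\sup_{\lambda\in\mathbb R}\inf_\gamma\Psi_b(\gamma,\lambda), \tag{3}$$

where $\gamma,\mu\in\mathbb R^{(p+1)(r+1)}$. Let $e_{\rm or}(b)$ be the same expression with the terms in $R$ deleted.

We use the following conditions.

**(C1)** $p$, $r$ and $\tau$ are fixed. The numbers $m$ and $N$ are nonrandom, tend to infinity and satisfy $m+N=o(n)$.

**(C2)** $Z$ is a centred Gaussian element of $L^2(I)$ whose covariance has infinitely many positive eigenvalues.

**(C3)** $\boldsymbol X,U,Z,\varepsilon$ are mutually independent, $U$ has a density, $\boldsymbol X$ has a finite nonsingular covariance matrix, and $\alpha_0$ and $\boldsymbol\alpha$ are integrable on $[0,1]$.

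**(C4)** $U$ has a conditional density given $(\boldsymbol X,Z)$, and $P(Z\ne0)>0$.

**Remark 1** Exact constants depend on the design, which is the reason for C2 and C3. No eigenvalue spacing, smoothness or error moments are assumed. Condition C4 is much weaker and follows from C2 and C3.

**Theorem 1.** *Under C1–C3, for every $b\in(0,\infty]$,*

$$k_n(b)/n\xrightarrow{P}e(b).$$

*The function $e$ is positive, continuous and nondecreasing on $(0,\infty]$. The same statements hold for the oracle estimator with $e_{\rm or}$ in place of $e$.*

To solve (3) explicitly, define

$$A_b(\lambda)=\mathrm E\,|\operatorname{sgn}(G+G'/b)-\lambda G|,$$

and, for $\lambda\ge0$,

$$B_0(\lambda)=\lambda\sqrt{2/\pi},\qquad B_1(\lambda)=\min_{\mu\in\mathbb R}\mathrm E\,\big|1-\mu|G'|-\lambda G\big|.$$

Let $B=B_0$ if $p=0$, and $B=B_1$ if $p\ge1$.

**Theorem 2.** *Assume C1–C3, $\tau=1/2$ and $r=0$. Let $\boldsymbol X$ be normal and $\varepsilon\sim N(0,1)$. Then, for $0<b\le\infty$,*

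$$e(b)=\frac12\Big[1-\min_{\lambda\ge0}\max\{A_b(\lambda),B(\lambda)\}\Big],\qquad e_{\rm or}(b)=\frac12\Big[1-\min_{\lambda\ge0}A_b(\lambda)\Big]. \tag{4}$$

*Both functions are strictly increasing and tend to zero as $b\to0$. There is $b^*\in(0,\infty)$, depending only on whether $p=0$ or $p\ge1$, such that*

$$e(b)=e_{\rm or}(b)\quad(0<b\le b^*),\qquad e(b)<e_{\rm or}(b)\quad(b^*<b\le\infty).$$

*For $b=\infty$, (4) holds for every error distribution.*

**Theorem 3.** *(i) Under C1 and C4,*

$$\frac{k_n(\infty)}n\le\frac{\pi^2}{\tau_*(r+2)^2}+o_p(1).$$

*For $\tau=1/2$, the constant on the right can be replaced by $\sin^2\{\pi/(2r+4)\}$.*

*(ii) Under C1–C3, there is $c>0$, depending only on $\tau$ and the law of $\boldsymbol X$, such that for all $r\ge0$,*

$$\frac{c}{(r+2)^2}\le e(\infty)\le\frac{\pi^2}{\tau_*(r+2)^2}.$$

**Remark 2** The limit in Theorem 1 does not depend on $m$, $N$, the covariance of $Z$ or the density of $U$. It also does not depend on how ties in (2) are resolved, because the corrupted samples in the proof have a unique fitted slope. In Theorem 2, the largest slope error attainable with $\lfloor\epsilon n\rfloor$ outliers converges in probability to $e^{-1}(\epsilon)$ for $0<\epsilon<e(\infty)$. For other normal errors, $b$ is measured in error standard deviations.

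**Remark 3** The term $A_b$ in (4) comes from cells where the varying part is fitted correctly. The term $B_0$ comes from cells where the baseline is sent to infinity, and $B_1$ from cells where one varying coefficient is sent to infinity. The main step in proving Theorem 2 is to show that no intermediate type of cell does better.

## 4 Numerical Values

The constants in Theorem 2 solve equations involving Gaussian integrals. For example,

$$A_\infty(\lambda)=1-\lambda\sqrt{2/\pi}+4\lambda\varphi(1/\lambda)-4\Phi(-1/\lambda).$$

Its minimizer is $(2\log2)^{-1/2}$. This gives $e_{\rm or}(\infty)=2\Phi(-\sqrt{2\log2})$, the constant of Dwork et al. (2007). The decreasing branch of $A_\infty$ meets $B_0$ at $\lambda\approx0.680$. It meets $B_1$ at $\lambda\approx0.479$, where the minimizing $\mu$ is about $0.825$. The critical bias $b^*$ solves $A_b(\lambda_b)=B(\lambda_b)$, where $\lambda_b$ minimizes $A_b$. Table 1 gives approximate numerical solutions; no simulation is involved.

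Table 1: Approximate constants in Theorem 2

| Unknown besides the slope | Critical bias $b^*$ | Critical contamination $e(b^*)$ | Breakdown point |
|---|---|---|---|
| Nothing (oracle) | – | – | 0.239 |
| Baseline ($p=0$) | 1.66 | 0.193 | 0.229 |
| Baseline and coefficients ($p\ge1$) | 0.83 | 0.133 | 0.185 |

At the median, the bound in Theorem 3(i) is about 0.146 for quadratic pieces and 0.095 for cubic pieces. Conditions C5–C7 of Ding et al. (2018) require smoothness greater than 14.5, and hence $r\ge14$. For these degrees the bound is at most $\sin^2(\pi/32)<0.01$.

## 5 Conclusion

Under C1–C3, the slope estimator has a positive limiting breakdown point although the varying coefficient estimates do not, and (3) describes its worst-case error at every level. In the normal, piecewise constant case at the median, the varying coefficients cost nothing until the contamination reaches a critical level. High polynomial degree is costly under every design satisfying C4. The results concern response outliers and nonrandom tuning parameters. We have not determined the limit of $r^2e(\infty)$, or exact constants for dependent covariates.

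## Appendix

Put $\psi(y)=\tau-I(y<0)$ and $D=(p+1)(r+1)N+m$. Let $P_n$ denote the sample average. Let $\mathcal V\subset\mathbb R^n$ be the space of fitted vectors in (2), so that $\dim\mathcal V\le D$. A *fit* for $y\in\mathbb R^n$ is a minimizer of $\sum_i\rho(y_i-\theta_i)$ over $\theta\in\mathcal V$. For a sign vector $\sigma$, put

$$H(\sigma)=\max_{L\in\mathcal V}\sum_i\ell(\sigma_i,L_i).$$

The function $\ell(\sigma,\cdot)$ is concave. Subadditivity of $\rho$ gives $0\le\ell(\sigma,y)+\rho(-y)\le1$, and hence

$$-|y|\le\ell(\sigma,y)\le1-\tau_*|y|,\qquad|\ell(\sigma,y)-\ell(\sigma',y)|\le1. \tag{5}$$

In particular, changing one sign changes $H$ by at most one. Finally, let $\ell_M=\max(\ell,-M)$.

**Lemma A.1.** *Let $\theta\in\mathcal V$ and $\sigma=\operatorname{sgn}(Y-\theta)$.*

*(i) If $\theta$ is a fit for $Y^*$, then $Y^*$ and $Y$ differ in at least $H(\sigma)$ coordinates.*

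*(ii) There is a vector $Y^*$, differing from $Y$ in at most $H(\sigma)+3D$ coordinates, whose only fit is $\theta$.*

*Proof.* We use the standard dual of the regression quantile problem (Gutenbrunner and Jurečková, 1992). Let $\mathcal S=\{s\in[\tau-1,\tau]^n:s\perp\mathcal V\}$. Linear programming duality gives

$$H(\sigma)=\min_{s\in\mathcal S}\sum_i\{\rho(\sigma_i)-s_i\sigma_i\}, \tag{6}$$

where every summand lies in $[0,1]$. Moreover, $\theta$ is a fit for $y$ exactly when some $s\in\mathcal S$ satisfies $\rho(y_i-\theta_i)=s_i(y_i-\theta_i)$ for all $i$. Such an $s$ satisfies the same equalities for every other fit.

For (i), insert the $s$ belonging to $Y^*$ into (6). The summands vanish at the unchanged coordinates.

For (ii), take a vertex $s$ attaining (6). The set $O_1=\{i:\tau-1<s_i<\tau\}$ has at most $D$ elements. Outside $O_1$ each summand is 0 or 1. Let $O_2$ contain the indices where it is 1, so that $|O_2|\le H(\sigma)$.

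Put $\mathcal W=\{L\in\mathcal V:L_i=0\text{ on }O_1\}$. The functionals $L\mapsto s_iL_i$, $i\notin O_1$, span the dual of $\mathcal W$ and sum to zero. Their nonnegative combinations therefore fill that dual. A subfamily $O_3$ of size at most $2D$ has the same property: choose a basis, and express minus its sum as a nonnegative combination of at most $D$ members by Carathéodory's theorem.

Set $Y_i^*=\theta_i$ on $O=O_1\cup O_2\cup O_3$ and $Y_i^*=Y_i$ elsewhere. Then $s$ certifies that $\theta$ is a fit. If $\theta+L$ is another fit, then $\rho(-L_i)=-s_iL_i$ on $O$. Thus $L\in\mathcal W$ and $s_iL_i\le0$ on $O_3$, which forces $L=0$. ∎

**Lemma A.2.** *Let $w_1,\dots,w_n$ be independent, and let $\mathcal F$ be a vector space of measurable functions of dimension $d\ge1$. For $M\ge1$,*

$$\mathrm E\sup_{f,g\in\mathcal F}\big|P_n\ell_M(\operatorname{sgn}f,g)-\mathrm EP_n\ell_M(\operatorname{sgn}f,g)\big|\le CM\sqrt{d/n},$$

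*where $C$ is universal. The same bound holds for the functions $I(|f|\le\eta)$.*

*Proof.* The sets $\{f>t\}$ form a VC class of dimension $O(d)$. Since $\ell(\sigma,\cdot)$ is concave, each set $\{\ell_M(\operatorname{sgn}f,g)>t\}$ with $t>-M$ is a Boolean combination of a bounded number of them. The same is true of $\{|f|\le\eta\}$. These classes thus have VC dimension $O(d)$. Their expected uniform deviation is $O(\sqrt{d/n})$ by symmetrization and the entropy bound for VC classes, neither of which needs identical distributions (van der Vaart and Wellner, 1996, Chapters 2.2, 2.3 and 2.6). Integrate over $t\in(-M,1)$. ∎

**Lemma A.3.** *Let $\sigma$ be a random sign and $V$ an integrable random vector with $P(V^Tx\ne0)>0$ for all $x\ne0$. As $M\to\infty$,*

$$\sup_x\mathrm E\ell_M(\sigma,V^Tx)\downarrow\sup_x\mathrm E\ell(\sigma,V^Tx).$$

*Proof.* By compactness of the sphere, there is $\delta>0$ with $P(|V^Tx|>\delta|x|)\ge\delta$ for all $x\ne0$. Put $M_0=2/\delta$. If $M\ge M_0$ and $|x|\ge(M_0+1)/(\tau_*\delta)$, then (5) gives $\mathrm E\ell_M\le1-\delta M_0<0$. The value at $x=0$ is zero, so all the suprema may be taken over one compact ball. Apply Dini's theorem there. ∎

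**Lemma A.4.** *Under C2 and C3, on an enlarged probability space, the span of the score vectors $(\hat\xi_{ik})_{i\le n}$, $k\le m$, is the column space of an $n\times m$ standard Gaussian matrix $\boldsymbol G$ independent of $(\boldsymbol X_i,U_i,\varepsilon_i)_{i\le n}$.*

*Proof.* The score vectors are the leading eigenvectors of

$$\Gamma=(\langle Z_i,Z_j\rangle)_{i,j}=\sum_k\kappa_k\zeta_k\zeta_k^T,$$

where $\kappa_k>0$ and the $\zeta_k$ are independent $N(0,I_n)$ vectors. Almost surely $\Gamma$ is positive definite with simple eigenvalues. Indeed, given $(\zeta_k)_{k>n}$, its discriminant is a nonzero polynomial in $\zeta_1,\dots,\zeta_n$. The law of $\Gamma$ is orthogonally invariant, so its leading eigenspace is a uniformly distributed $m$-dimensional subspace. Draw $\boldsymbol G$ from the conditional law of a standard Gaussian matrix given this column space. ∎

**Lemma A.5.** *Assume C3.*

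*(i) The supremum over $\lambda$ in (3) is attained in a bounded interval independent of $b$. For $\lambda$ in that interval, the supremum over $\mu$ is attained in a ball independent of $(b,\gamma,\lambda)$.*

*(ii) The function $e$ is continuous on $(0,\infty]$.*

*(iii) For each $b$ and $\eta>0$, there are finitely many vectors $\gamma^{(j)}$ and positive weights $w_j$ summing to one such that*

$$\sup_\lambda\sum_jw_j\Psi_b(\gamma^{(j)},\lambda)\le e(b)+\eta.$$

*(iv) For each $b_0\in(0,\infty]$, there is $c>0$, independent of $r$, with $e(b)\ge c(r+1)^{-2}$ for all $b\ge b_0$. If $b_0=\infty$, then $c$ depends only on $\tau$ and the law of $\boldsymbol X$.*

*Proof.* (i) The quantity $\mathrm E|R^T\mu+\lambda G|$ is a norm in $(\mu,\lambda)$. By (5), the expectation in (3) is at most one minus $\tau_*$ times this norm, and it is at least $-|\lambda|$ at $\mu=0$. This proves (i). It also shows that $e(b)\ge0$ and that $\Psi_b(\gamma,\lambda)<0$ outside a fixed interval.

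(ii) By (5), uniformly in $(\gamma,\lambda)$,

$$|\Psi_b-\Psi_{b'}|\le\mathrm E\min\{1,|1/b-1/b'|\,|\varepsilon|\}. \tag{7}$$

(iii) The sum is concave and continuous in $\lambda$, which may be confined to a compact interval. It is linear in the finitely supported probability measure $\sum_jw_j\delta_{\gamma^{(j)}}$. The minimax theorem of Fan (1953) therefore lets us interchange the supremum over $\lambda$ and the infimum over these measures.

(iv) Every polynomial $Q$ of degree at most $r$ on $[0,1]$ satisfies $\|Q\|_\infty\le(r+1)\|Q\|_2$, by its Legendre expansion. Hence $\|Q\|_2\le(r+1)\|Q\|_1$. Put $W=R^T\gamma$. Apply this inequality in $T$, then Minkowski's integral inequality, and then equivalence of norms on affine functions of $\boldsymbol X$. This gives

$$\|W\|_2\le K\|W\|_1,\qquad K=K_X(r+1),$$

where $K_X\ge1$ depends only on the law of $\boldsymbol X$.

For $\sigma=\pm1$ we have $\ell(\sigma,y)=\psi(\sigma)y-(\sigma y-1)_+\ge\psi(\sigma)y-y^2/4$. Take $\sigma=\operatorname{sgn}(W+G+\varepsilon/b)$ and optimize over multiples $\mu$ of $\gamma$. With $0/0=0$, we obtain

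$$\Psi_b(\gamma,\lambda)\ge\frac{\{\mathrm E\psi(\sigma)W\}^2}{\|W\|_2^2}+\lambda\,\mathrm E\varphi(W+\varepsilon/b)-\frac{\lambda^2}4. \tag{8}$$

Choose $C$ with $P(|G|+|\varepsilon|/b_0>C)\le\tau_*/4$. The sign $\sigma$ can differ from $\operatorname{sgn}W$ only if $|W|\le|G+\varepsilon/b|$. By independence,

$$\mathrm E\psi(\sigma)W\ge\tfrac34\tau_*\|W\|_1-C.$$

If $\|W\|_1\ge4C/\tau_*$, the first term in (8) is at least $\tau_*^2/(4K^2)$. Otherwise Markov's inequality gives $\mathrm E\varphi(W+\varepsilon/b)\ge c_1>0$, with $c_1$ independent of $\gamma$, $r$ and $b\ge b_0$. Take $\lambda=\min(\tau_*/2,c_1)/K$. In both cases the right side of (8) is at least $3\lambda^2/4$. ∎

**Lemma A.6.** *Let $x,\omega>0$, $\lambda=(x^2+\omega^2)^{1/2}$ and $h(y)=\mathrm E|y+\omega G|$. For independent standard normal variables $V$ and $X_0$, put*

$$F(a,\vartheta)=\min_{\nu,\mu\in\mathbb R}\mathrm E\,h\{\operatorname{sgn}(a+V\cos\vartheta+X_0\sin\vartheta)-\nu-\mu X_0-xV\}.$$

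*Then, for every $a\in\mathbb R$:*

*(i) $F(a,\vartheta)\le\max\{F(a,0),F(a,\pi/2)\}$ for $0\le\vartheta\le\pi/2$;*

*(ii) $F(a,\vartheta)\le\max\{F(0,\vartheta),B_0(\lambda)\}$ for $\vartheta\in\{0,\pi/2\}$.*

*Proof.* The function $h$ is smooth, even and coercive, with $h''>0$. The minimizers below are therefore unique and smooth in the parameters, and the envelope theorem applies.

(i) Put $W_1=V\cos\vartheta+X_0\sin\vartheta$ and $W_2=V\sin\vartheta-X_0\cos\vartheta$. The expectation becomes

$$J(\nu,l)=\mathrm E\,h\{\operatorname{sgn}(a+W_1)-\nu-l_1W_1-l_2W_2\},$$

where $l=(x\cos\vartheta+\mu\sin\vartheta,\ x\sin\vartheta-\mu\cos\vartheta)$. Gaussian integration by parts gives

$$\nabla_lJ=Cl-(\chi,0). \tag{9}$$

Here $C=\mathrm Eh''\{\cdots\}>0$, and the jump at $W_1=-a$ contributes

$$\chi=\varphi(a)\,\mathrm E\{h'(1-\nu+l_1a-l_2W_2)-h'(-1-\nu+l_1a-l_2W_2)\}>0.$$

Since $\partial_\vartheta l=(-l_2,l_1)$, we get $\partial_\vartheta F=\chi l_2$. At an interior maximum in $\vartheta$, therefore, $l_2=0$. Stationarity in $\mu$ then reads $(Cl_1-\chi)\sin\vartheta=0$, so $\nabla_lJ=0$. Also $\partial_\nu J=0$. Thus $(\nu,l)$ minimizes the convex function $J$ without constraint, and $F(a,\vartheta)\le F(a,0)$. This proves (i).

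(ii) When $\vartheta=0$, the optimal coefficient of $X_0$ is zero. When $\vartheta=\pi/2$, integrate out $V$, which replaces $\omega$ by $\lambda$ in the definition of $h$. In either case the function has the form

$$F(a)=\min\mathrm E\,h\{\operatorname{sgn}(a+G)-u-z(a+G)\}.$$

In the first case $z=x$ and the minimum is over $u$. In the second it is over $(u,z)$. The function $F$ is even. Taking $u+za=1$, with $z=0$ in the second case, shows that $\limsup_{a\to\infty}F(a)\le B_0(\lambda)$.

If (ii) fails, $F$ attains its maximum at some $a>0$. Differentiating with $u+za$ and $z$ held fixed gives

$$F'(a)=\varphi(a)\{h(1-u)-h(1+u)\}, \tag{10}$$

which has the sign of $-u$. Hence $u=0$ at the maximum. Also $z>0$; in the second case this follows from the stationarity condition $Cz=\chi$. For this $z$, put

$$S(t)=\mathrm E\,h'\{\operatorname{sgn}(t+G)-z(t+G)\}.$$

Then $S(0)=0$ by symmetry, and $S(a)=0$ by stationarity in $u$. Moreover,

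$$\frac{S'(t)}{\varphi(t)}=2h'(1)-z\int h''(1-z|y|)\,e^{-y^2/2}\cosh(ty)\,dy$$

is strictly decreasing for $t>0$. By Rolle's theorem, $S'(t)<0$ for all $t\ge a$.

In the second case, $S'(a)=\chi-Cz=0$, a contradiction. In the first case, $S(t)<0$ for $t>a$, so the optimal $u$ at $t$ is negative. By (10), $F'(t)>0$ for $t>a$, which again contradicts maximality. ∎

**Proof of Theorem 1.**

*Step 1: Reduction.* Let $G_i^T$ be the rows of the matrix in Lemma A.4. The vectors $(\boldsymbol X_i,U_i,\varepsilon_i,G_i)$ are independent and identically distributed. When $D\le n$, the column space of $\boldsymbol G$ almost surely meets the piecewise polynomial part of $\mathcal V$ only at zero. Each $\theta\in\mathcal V$ then determines a slope $\beta_\theta$ linearly.

Replacing the density of $U$ by its cell averages changes its law by $o(1)$ in total variation. In expectations of bounded functions we may thus treat $T_i$ as uniform and independent of $c(i)$, with a uniform error $o(1)$.

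Let $\theta^0\in\mathcal V$ be formed from the cell averages of $\alpha_0$ and $\boldsymbol\alpha$ and the projection $\beta^0$ of $\beta$ on $\hat\phi_1,\dots,\hat\phi_m$. The $(m+1)$th empirical eigenvalue is at most $P_n\|Z\|^2/m$, so $\|\beta^0-\beta\|_n=o_p(1)$. Cell averages converge in measure. Consequently

$$Y_i=\theta_i^0+\varepsilon_i+\delta_i,\qquad P_nI(|\delta|>\eta)=o_p(1)\quad\text{for every }\eta>0.$$

Every $\theta$ with $\beta_\theta\ne\beta^0$ can be written as

$$\theta_i=\theta_i^0-t\,(R_i^T\gamma_{c(i)}+v^TG_i),\qquad t>0,\quad|v|=1. \tag{11}$$

Since $m=o(n)$, we have $\|n^{-1}\boldsymbol G^T\boldsymbol G-I_m\|=o_p(1)$ in operator norm. Hence, uniformly,

$$\|\beta_\theta-\beta\|_n=t\{1+o_p(1)\}+o_p(1). \tag{12}$$

Put $\tilde\sigma_i=\operatorname{sgn}(R_i^T\gamma_{c(i)}+v^TG_i+\varepsilon_i/t)$. This differs from $\operatorname{sgn}(Y_i-\theta_i)$ only if $|\delta_i|>\eta$ or $|\varepsilon_i+\theta_i^0-\theta_i|\le\eta$. The latter event has probability at most $\eta/t$. Apply Lemma A.2 and (5), and let $\eta\to0$. For every $b_0>0$, uniformly over (11) with $t\ge b_0$,

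$$H\{\operatorname{sgn}(Y-\theta)\}=H(\tilde\sigma)+o_p(n). \tag{13}$$

*Step 2: Lower bound.* Given (11), choose $\lambda$ attaining $e(t)$. For each cell $c$, choose $\mu_c$ attaining $\Psi_t(\gamma_c,\lambda)$. Put $L_i=R_i^T\mu_{c(i)}+\lambda v^TG_i$. By Lemma A.5(i), $P_nL^2=O_p(1)$ uniformly. Since $\ell_M(\sigma,y)-\ell(\sigma,y)\le y^2/M$, Lemma A.2 gives

$$\frac{H(\tilde\sigma)}n\ge P_n\ell_M(\tilde\sigma,L)-\frac{O_p(1)}M\ge\inf_\gamma\Psi_t(\gamma,\lambda)-o_p(1)-\frac{O_p(1)}M.$$

Let $M\to\infty$ after $n\to\infty$. By (13), uniformly over $t\ge b_0$,

$$H\{\operatorname{sgn}(Y-\theta)\}/n\ge e(t)-o_p(1). \tag{14}$$

Fix $b<\infty$. A fit for the clean data has $H=0$. By (12), (14) and Lemma A.5(iv), with probability tending to one every clean fit has slope error below $b$.

Suppose that $Y^*$ has a fit with slope error at least $b$. The set of fits is nonempty, compact and convex, and it depends upper semicontinuously on the response vector. Its union along the segment from $Y$ to $Y^*$ is therefore connected. So some vector on this segment has a fit with slope error exactly $b$, and this vector changes no more responses than $Y^*$ does. For that fit, $t=b+o_p(1)$. Lemma A.1(i), (14) and continuity of $e$ now give $k_n(b)/n\ge e(b)-o_p(1)$. The case $b=\infty$ follows from $k_n(\infty)\ge k_n(b)$ and continuity.

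*Step 3: Upper bound.* Fix $b<t<\infty$ and $\eta>0$. Take $\gamma^{(j)}$ and $w_j$ from Lemma A.5(iii) at $t$. The largest cell probability tends to zero. We can therefore assign types to the cells so that the total probability of type $j$ tends to $w_j$. In (11), set $\gamma_c=\gamma^{(j)}$ on cells of type $j$, and let $v$ be the first coordinate vector.

Every $L\in\mathcal V$ has the form $R_i^T\mu_{c(i)}+\lambda G_{i1}+\omega G_i'$, where $G_i'$ is a normalized linear combination of the other coordinates of $G_i$. Lemma A.2 yields

$$\frac{H(\tilde\sigma)}n\le\sup_{(\mu_j),\lambda,\omega}\sum_jw_j\,\mathrm E\,\ell_M\{\operatorname{sgn}(R^T\gamma^{(j)}+G+\varepsilon/t),\,R^T\mu_j+\lambda G+\omega G'\}+o_p(1).$$

This supremum is over a space of fixed dimension. By Lemma A.3, applied with a random type, it converges as $M\to\infty$ to the same supremum with $\ell$ in place of $\ell_M$. Jensen's inequality then allows $\omega=0$. Thus $H(\tilde\sigma)/n\le e(t)+\eta+o_p(1)$.

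By (12), (13) and Lemma A.1(ii), $k_n(b)/n$ satisfies the same bound. Let $t\downarrow b$ and $\eta\downarrow0$.

For $b=\infty$, choose the types from Lemma A.5(iii) at $\infty$, and put $\tilde\sigma_i=\operatorname{sgn}(R_i^T\gamma_{c(i)}+G_{i1})$. The same argument gives $H(\tilde\sigma)/n\le e(\infty)+\eta+o_p(1)$. These signs are almost surely nonzero. At fixed $n$, therefore, $\operatorname{sgn}(Y-\theta)=\tilde\sigma$ for all sufficiently large $t$ in (11). Hence $k_n(\infty)\le H(\tilde\sigma)+3D$.

Monotonicity of $e$ is inherited from $k_n$, and positivity and continuity were shown in Lemma A.5. Deleting all terms in $R$ proves the oracle statement. ∎

**Proof of Theorem 2.** At the median, $\ell(\sigma,y)=(1-|\sigma-y|)/2$ for $\sigma=\pm1$. Thus $e(b)=\{1-\inf_\lambda\Delta_b(\lambda)\}/2$, where

$$\Delta_b(\lambda)=\sup_\gamma\min_\mu\mathrm E\,|\operatorname{sgn}(R^T\gamma+G+\varepsilon/b)-R^T\mu-\lambda G|.$$

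Taking $\gamma=0$ and using symmetry gives $\Delta_b\ge A_b$. For the oracle, $A_b$ replaces $\Delta_b$. For $\lambda\le0$ we have $A_b(\lambda)\ge1=\Delta_b(0)$, so we may restrict attention to $\lambda\ge0$.

Take $R^T\gamma$ to be a constant tending to infinity. By (5), this gives $\Delta_b\ge B_0$. If $p\ge1$, take instead a large multiple of a standardized coordinate of $\boldsymbol X$. By symmetry, this gives $\Delta_b\ge B_1$. Note also that $B_1\ge B_0$.

For the reverse inequality, let $b<\infty$ and $\lambda>0$. Put $V=(bG+\varepsilon)/\sqrt{1+b^2}$. Then $\lambda G=xV+\omega V'$, where $V'$ is standard normal and independent of $(V,\boldsymbol X)$, $x,\omega>0$, and $x^2+\omega^2=\lambda^2$.

If $p\ge1$, each sign in the definition of $\Delta_b$ can be written as $\operatorname{sgn}(a+V\cos\vartheta+X_0\sin\vartheta)$, where $X_0$ is a standardized linear combination of $\boldsymbol X$ and $0\le\vartheta<\pi/2$. The inner minimum is then at most $F(a,\vartheta)$ of Lemma A.6. If $p=0$, it equals $F(a,0)$. Since $F(0,0)=A_b(\lambda)$ and $F(0,\pi/2)=B_1(\lambda)$, Lemma A.6 gives

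$$\Delta_b(\lambda)=\max\{A_b(\lambda),B(\lambda)\}.$$

By (7) this extends to $b=\infty$, where the error law plays no role. This proves (4).

Conditioning on $G$ gives

$$A_b(\lambda)=\mathrm E\big[\max(1,\lambda|G|)-\{2\Phi(b|G|)-1\}\min(1,\lambda|G|)\big],$$

$$A_b'(\lambda)=\mathrm E\big[|G|I(\lambda|G|>1)\big]-\mathrm E\big[\{2\Phi(b|G|)-1\}|G|I(\lambda|G|\le1)\big].$$

The derivative is strictly increasing in $\lambda$ and strictly decreasing in $b$. Hence $A_b$ has a unique minimizer $\lambda_b>0$, which is continuous and increasing in $b$ and tends to zero as $b\to0$. The minimum $A_b(\lambda_b)$ decreases strictly from 1 as $b$ increases.

The function $B$ is continuous and strictly increasing, because $\mathrm E|y+\lambda G|=\mathrm E\max(|y|,\lambda|G|)$. Also $B(0)<1$. Therefore $A_b(\lambda_b)-B(\lambda_b)$ is continuous and strictly decreasing in $b$, and it is positive for small $b$. It is negative at $b=\infty$, since

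$$A_\infty(\lambda_\infty)=1-4\Phi(-\sqrt{2\log2})<0.53,\qquad B(\lambda_\infty)\ge(\pi\log2)^{-1/2}>0.67.$$

Let $b^*$ be its unique zero. For $b\le b^*$, both minima in (4) equal $A_b(\lambda_b)$. For $b>b^*$, the first minimum is attained at the unique crossing of $A_b$ and $B$ in $(0,\lambda_b)$, and it exceeds $A_b(\lambda_b)$. This crossing moves strictly to the left as $b$ increases, so $e$ remains strictly increasing beyond $b^*$. ∎

**Proof of Theorem 3.** We first construct a polynomial whose sign pattern is almost orthogonal to all polynomials of degree at most $r$. Such constructions from extremal polynomials are familiar in $L_1$ approximation; see Benyamini et al. (2012).

Let $Q$ minimize $\int_0^1\rho(Q)$ among monic polynomials of degree $r+1$. Then

$$\int_0^1\psi(Q)P=0\qquad\text{whenever }\deg P\le r. \tag{15}$$

It follows that $Q$ has $r+1$ sign changes in $(0,1)$, since otherwise some such $P$ would have the sign of $Q$. Let $x_1$ be the first, and put $g(t)=Q(t)/(t-x_1)$. Then $g$ has degree $r$ and has the sign of $Q$ on $(x_1,1)$. For $s\in[\tau-1,\tau]$ we have $\ell(\sigma,y)\le\rho(\sigma)-s\sigma+sy$. Taking $s=\psi(Q)$ and using (15),

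$$\sup_{\deg P\le r}\int_0^1\ell(\operatorname{sgn}g,P)\le x_1. \tag{16}$$

For $\tau=1/2$, the Korkin–Zolotarev theorem states that $Q$ is proportional to the Chebyshev polynomial of the second kind of degree $r+1$, transferred to $[0,1]$. Thus $x_1=\sin^2\{\pi/(2r+4)\}$.

For general $\tau$, let $t_1$ be the smallest node of the Gauss–Legendre rule on $[0,1]$ with $k=\lfloor r/2\rfloor+1$ nodes. Bruns' inequality (Szegő, 1975, Theorem 6.21.2) gives

$$t_1<\sin^2\{\pi/(2k+1)\}\le\pi^2/(r+2)^2.$$

Let $P$ be the square of the Lagrange polynomial for $t_1$, normalized to be a probability density. Its degree is at most $r$, and its mean is $t_1$ by exactness of the rule. By (15), it gives masses $\tau$ and $1-\tau$ to the sets $\{Q<0\}$ and $\{Q>0\}$. One of these sets lies in $(x_1,1]$. Markov's inequality therefore gives $x_1\le t_1/\tau_*$.

Now put $\sigma_i=\operatorname{sgn}g(T_i)$ and condition on $(\boldsymbol X_i,Z_i)_{i\le n}$. The scores are then fixed, and the $U_i$ are independent with densities $f_i$. Let $\bar f_i$ be obtained by averaging $f_i$ over each cell. Dominated convergence gives $n^{-1}\sum_i\|f_i-\bar f_i\|_1=o_p(1)$.

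For each $i$ and each choice of coefficients in (2), the fitted value is a polynomial of degree at most $r$ in $U_i$ on every cell. Lemma A.2, applied to the points $(i,U_i)$, thus gives

$$\frac{H(\sigma)}n\le\sup_{\deg P\le r}\int_0^1\ell_M(\operatorname{sgn}g,P)+o_p(1).$$

By Lemma A.3 and (16), $H(\sigma)/n\le x_1+o_p(1)$.

Almost surely every $g(T_i)$ is nonzero. Choose $\eta>0$ so small that $g(T_i)+\eta\hat\xi_{i1}$ has sign $\sigma_i$ for all $i$, and put $\theta_i=-t\{g(T_i)+\eta\hat\xi_{i1}\}$. For large $t$ we have $\operatorname{sgn}(Y-\theta)=\sigma$. The corresponding slope is $-t\eta\hat\phi_1$, and $\|\hat\phi_1\|_n>0$ with probability tending to one. Lemma A.1(ii) gives $k_n(\infty)\le H(\sigma)+3D$ on this event, which proves (i).

Part (ii) follows from (i), Theorem 1 and Lemma A.5(iv). ∎

## References

Benyamini, Y., Kroó, A. and Pinkus, A. (2012). $L^1$-approximation and finding solutions with small support. *Constructive Approximation*, **36**, 399-431.

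Ding, H., Zhang, R. and Zhang, J. (2018). Quantile estimation for a hybrid model of functional and varying coefficient regressions. *Journal of Statistical Planning and Inference*, **196**, 1-18.

Dwork, C., McSherry, F. and Talwar, K. (2007). The price of privacy and the limits of LP decoding. *Proceedings of the 39th ACM Symposium on Theory of Computing*, 85-94.

Ellis, S. P. and Morgenthaler, S. (1992). Leverage and breakdown in $L_1$ regression. *Journal of the American Statistical Association*, **87**, 143-148.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, **39**, 42-47.

Giloni, A. and Simonoff, J. S. (2005). The conditional breakdown properties of least absolute value local polynomial estimators. *Journal of Nonparametric Statistics*, **17**, 15-30.

Gutenbrunner, C. and Jurečková, J. (1992). Regression rank scores and regression quantiles. *The Annals of Statistics*, **20**, 305-330.

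Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics*, **35**, 70-91.

He, X., Jurečková, J., Koenker, R. and Portnoy, S. (1990). Tail behavior of regression estimators and their breakdown points. *Econometrica*, **58**, 1195-1214.

Karmalkar, S. and Price, E. (2019). Compressed sensing with adversarial sparse noise via L1 regression. *arXiv*:1809.08055.

Kato, K. (2012). Estimation in functional linear quantile regression. *The Annals of Statistics*, **40**, 3108-3136.

Ke, T. and Avella Medina, M. (2026). The threshold breakdown point. *arXiv*:2605.04317.

Martin, R. D., Yohai, V. J. and Zamar, R. H. (1989). Min-max bias robust regression. *The Annals of Statistics*, **17**, 1608-1630.

Mizera, I. and Müller, C. H. (1999). Breakdown points and variation exponents of robust M-estimators in linear models. *The Annals of Statistics*, **27**, 1164-1177.

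Nakatsukasa, Y. and Townsend, A. (2021). Error localization of best $L_1$ polynomial approximants. *SIAM Journal on Numerical Analysis*, **59**, 314-333.

Shin, H. (2009). Partial functional linear regression. *Journal of Statistical Planning and Inference*, **139**, 3405-3418.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society, Providence.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
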